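# The optimal power of 1/κ in contextual MNL assortment bandits

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study dynamic assortment selection under a contextual multinomial logit (MNL) demand. The regret bound of Goyal and Perivier for this problem, like its later refinements, has an additive term of order $d^2/\kappa_2$, where $\kappa_2$ is a curvature constant that can be exponentially small. We determine how far this term can be reduced. For every fixed assortment size $K\ge2$, the best possible power of $1/\kappa_2$ is
$$\rho=\frac{\sqrt5-1}{4}=0.3090\ldots$$
Up to logarithmic factors, we construct instances on which every policy has linear regret for $d^2\kappa_2^{-\rho}$ periods. We match this with a policy that handles adversarial contexts, does not know $\kappa_2$, and keeps the instance-dependent leading term. We also show that the optimistic algorithm of Goyal and Perivier cannot achieve any power below $1/3$.

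## 1. Introduction

Regret bounds for logit demand models have two parts. One grows like $\sqrt T$ and reflects the cost of refining a good estimate. The other barely grows with $T$ and reflects the cost of finding a good estimate in the first place. The second part is exponential in the scale of the utilities, so it can dominate over very long horizons. This paper identifies its optimal size.

**Problem formulation.** In each of $T$ periods, a seller sees $N$ products with features in $\mathbb R^d$ and displays at most $K$ of them. The customer chooses according to an MNL model whose unknown parameter has norm at most $W$. Every sale earns one unit. Goyal and Perivier (2021, Theorem 2) prove that their algorithm OFU-MNL has regret
$$\tilde O\Big(Kd\sqrt{\textstyle\sum_t\kappa^*_{2,t}}+K^4d^2/\kappa_2\Big),$$
up to factors polynomial in $W$. Here $\kappa^*_{2,t}$ is the variance of the revenue under the best assortment. The constant $\kappa_2$ measures the worst curvature of the model, and $1/\kappa_2$ can be of order $K^2e^{3W}$. We ask which powers of $1/\kappa_2$ can replace the first power in a bound of this form.

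**Literature review.** Early guarantees for the contextual problem are due to Chen et al. (2020) and Oh and Iyengar (2021). For logistic bandits, the case $K=1$, Faury et al. (2020) and Abeille et al. (2021) moved the curvature constant into an additive term. Goyal and Perivier carried this over to assortments.

Lee and Oh (2024) obtained a nearly minimax leading term. Lee and Oh (2025) made it variance dependent and removed its polynomial dependence on $W$. Both papers keep an additive term proportional to $d^2/\kappa_2$, with $\kappa_2$ defined as it is here. Zhang et al. (2026) improve the leading term for moderate $N$. Zhang and Luo (2024) avoid the curvature constant at the price of a polynomial dependence on $N$.

The closest lower bound is that of Dong et al. (2019). They show that logistic bandits admit no regret bound $\mathrm{poly}(d)\,T^{1-\epsilon}$ that is uniform in the parameter norm. From them we take the idea of hiding one attractive action among exponentially many unattractive ones. Jun et al. (2021) prove curvature-dependent lower bounds for pure exploration, and Rajaraman et al. (2024) study the initial learning cost of nonlinear ridge bandits. These works concern a single action per period and do not identify the power of $1/\kappa_2$ for assortments.

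### 1.1. Our contributions

**A lower bound.** We construct a fixed catalog on which every policy has linear regret for about $d^2\kappa_2^{-\rho}$ periods (Theorem 1).

**A matching policy.** We give a policy with regret
$$\tilde O\Big(d\sqrt{\textstyle\sum_t\kappa^*_{2,t}}+Kd^2\kappa_2^{-\rho}\Big)$$
under adversarial contexts (Theorem 2). Since $K\le\kappa_2^{-1/2}$, its additive term improves on $d^2/\kappa_2$ for every $K\ge2$. The two theorems in fact match for each pair $(W,\kappa_2)$, up to logarithmic factors and powers of $K$, once the dimension is polylogarithmic in $1/\kappa_2$.

**A limit of optimism.** No new analysis of OFU-MNL can reach this rate. On an instance with only $2K$ products per period, it has linear regret for $\kappa_2^{-1/3+\epsilon}$ periods (Theorem 3). Optimism is known to be asymptotically suboptimal on some linear bandit instances (Lattimore and Szepesvári 2017). Here it misses the worst-case rate by a polynomial factor.

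**Notations.** Norms are Euclidean, $\|x\|_M^2=x^\top Mx$, and $[n]=\{1,\dots,n\}$. The segment from the origin to $x$ is $[0,x]$. For probability vectors, $H^2(p,q)=\sum_i(\sqrt{p_i}-\sqrt{q_i})^2$. The letter $C$ denotes a universal constant that may change between occurrences.

## 2. A lower bound for MNL contextual bandits

### 2.1. Model setting and preliminaries

Throughout, $N\ge K\ge2$. In period $t$ the seller observes $x_{t,1},\dots,x_{t,N}\in\mathbb R^d$, which may depend on the past. The seller then offers $S_t\subseteq[N]$ with $|S_t|\le K$, possibly at random. The customer picks $i_t\in S_t\cup\{0\}$ with probabilities $q_{t,j}(S_t,\theta^*)$, where
$$q_{t,0}(S,\theta)=\frac1{1+\sum_{i\in S}e^{x_{t,i}^\top\theta}},\qquad q_{t,j}(S,\theta)=e^{x_{t,j}^\top\theta}q_{t,0}(S,\theta)\quad(j\in S).$$

**Assumption 1.** All features satisfy $\|x_{t,j}\|\le1$.

**Assumption 2.** The parameter $\theta^*$ lies in $\Theta=\{\theta:\|\theta\|\le W\}$, where $W\ge1$ is known.

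An optimal assortment $S_t^*$ consists of $K$ products with the largest utilities $x_{t,j}^\top\theta^*$. Write $q^*_{t,0}=q_{t,0}(S_t^*,\theta^*)$. The regret is
$$R(T)=\mathbb E\sum_{t=1}^T\big[q_{t,0}(S_t,\theta^*)-q^*_{t,0}\big].$$
We use the constants of Goyal and Perivier:
$$\kappa^*_{2,t}=q^*_{t,0}(1-q^*_{t,0}),\qquad \kappa_2=\min_{t}\ \min_{|S|\le K,\ j\in S}\ \min_{\theta\in\Theta}\ q_{t,j}(S,\theta)\,q_{t,0}(S,\theta).$$
Taking $\theta=0$ shows that $\kappa_2\le(K+1)^{-2}$. Our starting point is that $\kappa_2$ is essentially a geometric quantity.

**Lemma 1.** *Let $D=W\max_{t,i,j}\|2x_{t,i}-x_{t,j}\|$, where $i=j$ is allowed. Then $e^D\le1/\kappa_2\le(K+1)^2e^D$.*

Fix $0<\kappa\le(K+1)^{-2}$ and consider instances with $\kappa_2\ge\kappa$. Put $\Lambda=\log(1/\kappa)>2$ and $\ell=\Lambda/W$, and define
$$
G=G(W,\kappa)=\begin{cases}
\rho\Lambda&\text{if }\ell^2\le\sqrt5,\\[2pt]
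\frac W4\sqrt{(\ell^2-1)(5-\ell^2)}&\text{if }\sqrt5\le\ell^2\le3,\\[2pt]
W/2&\text{if }\ell^2\ge3.
\end{cases}
$$
We will show that the optimal additive term is about $d^2e^G$.

Let $v$ be the point of $[\rho,1/2]$ nearest to $(\ell^2-1)/4$, and let $c_v=\big(\frac1v+\frac5{1-v}\big)^{1/2}$. Appendix A checks that
$$G=\min\Big\{W\sqrt{v(1-v)},\ \frac\Lambda{c_v}\Big\},\qquad c_v\ge1+\sqrt5=\frac1\rho,\qquad \min\Big\{\frac W2,\frac\Lambda4\Big\}\le G\le\rho\Lambda.\tag{1}$$
In particular $e^G\le\kappa^{-\rho}$, with equality in the first regime.

### 2.2. Statement of the lower bound

**Theorem 1.** *Suppose that $G\ge5+2\log(K+1)$ and $d\ge200G^3$. There is a catalog, identical in all periods, that satisfies Assumption 1, has $\kappa_2\ge\kappa$, and has the following property. For every policy and every horizon*
$$T\le T_0:=\frac{d^2e^G}{600K^2G^5},$$
*some $\theta^*\in\Theta$ gives $R(T)\ge T/8$.*

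The ratio $d\sqrt{T_0}/T_0$ is of order $KG^{5/2}e^{-G/2}$. For large $G$, this regret must therefore be covered by the additive term.

### 2.3. High level ideas and sketch of the proof

Each product has one coordinate shared by all products and one nearly private direction. The parameter spends a fraction $v$ of its squared norm on the shared coordinate, which lowers every utility by about $g$. It spends the rest on one private direction, which raises a single utility back by $g$. Until that product is found, sales occur at a rate of about $e^{-g}$.

For orthonormal $u,u'$ we have $\|2u-u'\|^2=5$. By Lemma 1, the construction therefore has
$$\log(1/\kappa_2)\approx g\sqrt{\frac1v+\frac5{1-v}}.$$
The minimum over $v$ is $(1+\sqrt5)g$, which explains the exponent.

The private directions cannot range over a whole sphere, because antipodal pairs would turn the $5$ into a $9$. We encode words over a small alphabet instead, so that all inner products are nonnegative. This product structure also gives the factor $d^2$: a word has about $d$ letters, and each affects a utility by only about $1/d$. The full proof is in Appendix B.1.

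## 3. A policy with the optimal exponent

### 3.1. Dynamic assortment policy

**Confidence set.** Let $\mathcal L_t(\theta)=-\sum_{s<t}\log q_{s,i_s}(S_s,\theta)$ and $\gamma=d\log(3WT)+\log(2T)+2$. We use likelihood-ratio sets, in the spirit of Lee, Yun and Jun (2024):
$$C_t=\Big\{\theta\in\Theta:\ \mathcal L_s(\theta)\le\min_\Theta\mathcal L_s+\gamma\ \text{ for all }s\le t\Big\}.\tag{2}$$
These sets are compact, convex and nested. Put $U_{t,j}=\max_{\theta\in C_t}x_{t,j}^\top\theta$. Product $j$ is *resolved* in period $t$ if $x_{t,j}^\top\theta$ varies by at most $1$ over $C_t$.

**Algorithm.** The policy acts optimistically when the $K$ most promising products are resolved, and explores otherwise. Faury et al. (2022) and Lee and Oh (2025) also separate the periods in which utilities are not known to constant accuracy. The new element is the exploration distribution (3).

> **Algorithm 1: Optimism with centered exploration**
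>
> **Input:** $W,K,T$. In each period $t$:
>
> 1. If $C_t$ is empty, offer any assortment and end the period. Otherwise sort the products by decreasing $U_{t,j}$.
> 2. *(Optimistic period.)* If the first $K$ products are resolved, offer them.
> 3. *(Exploration period.)* Otherwise:
>    - Let $P_t$ be the set of products that precede the first unresolved one.
>    - Let $\mathcal A_t$ be the set of unresolved products $i$ such that, for each $j\notin P_t$, some $\theta\in C_t$ has $x_{t,i}^\top\theta\ge x_{t,j}^\top\theta$.
>    - Choose a probability vector $\nu_t$ on $\mathcal A_t$ that minimizes
>    $$\max_{j\in\mathcal A_t}\ \mathrm{dist}\Big(\sum_{i\in\mathcal A_t}\nu_{i}x_{t,i},\ [0,x_{t,j}]\Big).\tag{3}$$
>    - Draw $i\sim\nu_t$ and offer $P_t\cup\{i\}$.

The first unresolved product belongs to $\mathcal A_t$, as witnessed by the parameter attaining its upper bound $U_{t,j}$. Also $|P_t|\le K-1$, so step 3 is well defined.

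**Running time.** Each period requires $O(N^2)$ convex programs, including (3).

**Theorem 2.** *Let Assumptions 1 and 2 hold, and suppose that $\kappa_2\ge\kappa$ almost surely. With $\iota=\log(3WT)$, Algorithm 1 satisfies*
$$R(T)\le Cd\iota\sqrt{\mathbb E\sum_{t=1}^T\kappa^*_{2,t}}+CKd^2\iota^2\Lambda^3e^{G}.$$

**Corollary 1.** *Fix $K\ge2$ and $p\ge0$. Some policy has regret at most $\mathrm{poly}(d,W,\log T)\,(\sqrt T+\kappa^{-p})$ on every instance with $\kappa_2\ge\kappa$, for all $\kappa$, if and only if $p\ge(\sqrt5-1)/4$.*

*Proof.* By Lemma 1 we may assume $\Lambda\le3W+2\log(K+1)$. Sufficiency then follows from Theorem 2 and (1).

For necessity, take $W=\Lambda\to\infty$, $d=\lceil200G^3\rceil$ and $T=\lfloor T_0\rfloor=e^{(\rho+o(1))\Lambda}$. Theorem 1 gives $T/8\le e^{o(\Lambda)}(\sqrt T+e^{p\Lambda})$, which forces $p\ge\rho$. ∎

### 3.2. High level ideas and sketch of the proof

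Optimistic periods produce the leading term through an elliptical potential argument. The same argument pays for exploring a product whose attraction is within a factor of about $e^G$ of the best attraction outside $P_t$. Products that are even less attractive require two geometric facts.

The first says that, on average, the distribution (3) does not fall too far behind any candidate, whatever the parameter.

**Lemma 2.** *Let $x_1,\dots,x_n$ satisfy $\|x_i\|\le1$ and $W\|2x_i-x_j\|\le\Lambda$ for all $i,j$. Some $m$ in their convex hull satisfies $W\|m-(1-v)x_j\|\le G$ for every $j$.*

By Lemmas 1 and 2, the optimal value of (3) is at most $G/W$. Hence
$$\sum_{i\in\mathcal A_t}\nu_{t,i}\,x_{t,i}^\top\theta\ \ge\ \min\{0,x_{t,j}^\top\theta\}-G\qquad(j\in\mathcal A_t,\ \theta\in\Theta).\tag{4}$$

This leaves two difficulties. The best product outside $P_t$ may be resolved, and so absent from $\mathcal A_t$. The average in (4) may also mix very high and very low utilities, neither of which carries much Fisher information. We handle both by applying a counting lemma to differences of features.

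A *weighted sequence* is a finite family $(t_k,\mu_k,z_k,\theta_k)_k$ with $t_k\in[T]$, $\mu_k\ge0$, $z_k\in\mathbb R^d$ and $\theta_k\in\Theta$, in which the weights $\mu_k$ of any one period sum to at most $1$.

**Lemma 3.** *Let $X,B\ge1$ and $A\ge0$. Suppose that every entry of a weighted sequence satisfies*
$$W\|z_k\|\le X,\qquad \sum_{l:\,t_l<t_k}\mu_l\mathbf 1\{z_l^\top\theta_k>-A\}\le B,\qquad z_k^\top\theta_k\ge X-2A+2.$$
*Then $\sum_k\mu_k\le30BX^2$.*

The two difficulties cost only $e^{\min\{W/2,\Lambda/4\}}$, which is at most $e^G$ by (1). The full proof is in Appendix C.

## 4. An example on which optimism is suboptimal

OFU-MNL offers the $K$ products with the largest values of $\max_{\theta\in C'_t}x_{t,j}^\top\theta$. Its confidence set can be written as
$$C'_t=\big\{\theta\in\Theta:\ \|\nabla\mathcal L_t(\theta)+\lambda_t\theta\|_{(\nabla^2\mathcal L_t(\theta)+\lambda_tI)^{-1}}\le\gamma_t\big\}.\tag{5}$$
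Here $\lambda_1=1$, $\lambda_t=d\log(tK)$ for $t\ge2$, and
$$\gamma_t=\sqrt{\lambda_t}\Big(W+\frac12\Big)+\frac{2d}{\sqrt{\lambda_t}}\log\Big(4K^2T^2\Big(1+\frac{2tK}{d\lambda_t}\Big)\Big).$$

**Theorem 3.** *Fix $K\ge2$ and $\epsilon\in(0,1/2]$. For all sufficiently large $g$, there is an instance whose feature sequence is fixed in advance, with*
$$N=2K,\quad W=3g,\quad d\le5g^3,\quad T=2\Big\lfloor\frac{e^{g-2}}{10K}\Big\rfloor,\quad \frac1{\kappa_2}\le(K+1)^2e^{3(1+\epsilon)g},$$
*on which OFU-MNL has $R(T)\ge T/5$. The same holds if its confidence set is replaced by (2).*

Thus OFU-MNL satisfies no bound of the form in Corollary 1 with $p<1/3$. For $\epsilon=0.01$, Theorem 2 shows that Algorithm 1 has regret $O(T^{0.94})$ on these same instances.

The example repeatedly presents a good product next to a fresh decoy. The decoy has a slightly longer component in an unexplored direction, so optimism always prefers it and never tries the good product. The proof is in Appendix B.2.

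## 5. Conclusion

For fixed $K\ge2$, the additive term $d^2/\kappa_2$ can be lowered to $d^2\kappa_2^{-(\sqrt5-1)/4}$ and no further, up to logarithmic factors. Reaching this rate requires changing the algorithm.

Our two bounds differ by a factor $K^3$, and we do not determine the exact exponent of OFU-MNL. The lower bound uses exponentially many products. The upper bound is for unit revenues, and it relies on $\kappa_2$ being a minimum over the whole ball $\Theta$. It does not apply to curvature constants defined only near $\theta^*$. Whether the same exponent holds for unequal revenues remains open.

## References

Abbasi-Yadkori, Y., Pál, D., Szepesvári, C. (2011). Improved algorithms for linear stochastic bandits. *NeurIPS*.

Abeille, M., Faury, L., Calauzènes, C. (2021). Instance-wise minimax-optimal algorithms for logistic bandits. *AISTATS*.

Chen, X., Wang, Y., Zhou, Y. (2020). Dynamic assortment optimization with changing contextual information. *JMLR*.

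Dong, S., Ma, T., Van Roy, B. (2019). On the performance of Thompson sampling on logistic bandits. *COLT*.

Faury, L., Abeille, M., Calauzènes, C., Fercoq, O. (2020). Improved optimistic algorithms for logistic bandits. *ICML*.

Faury, L., Abeille, M., Jun, K.-S., Calauzènes, C. (2022). Jointly efficient and optimal algorithms for logistic bandits. *AISTATS*.

Goyal, V., Perivier, N. (2021). Dynamic pricing and assortment under a contextual MNL demand. arXiv:2110.10018.

Jun, K.-S., Jain, L., Mason, B., Nassif, H. (2021). Improved confidence bounds for the linear logistic model and applications to bandits. *ICML*.

Lattimore, T., Szepesvári, C. (2017). The end of optimism? An asymptotic analysis of finite-armed linear bandits. *AISTATS*.

Lee, J., Oh, M. (2024). Nearly minimax optimal regret for multinomial logistic bandit. *NeurIPS*.

Lee, J., Oh, M. (2025). Improved online confidence bounds for multinomial logistic bandits. *ICML*.

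Lee, J., Yun, S.-Y., Jun, K.-S. (2024). A unified confidence sequence for generalized linear models, with applications to bandits. *NeurIPS*.

Liu, Q., Chung, A., Szepesvári, C., Jin, C. (2022). When is partially observable reinforcement learning not scary? *COLT*.

Oh, M., Iyengar, G. (2021). Multinomial logit contextual bandits: provable optimality and practicality. *AAAI*.

Rajaraman, N., Han, Y., Jiao, J., Ramchandran, K. (2024). Statistical complexity and optimal algorithms for nonlinear ridge bandits. *Annals of Statistics*.

Zhang, M., Luo, H. (2024). Contextual multinomial logit bandits with general value functions. *NeurIPS*.

Zhang, T. (2006). From ε-entropy to KL-entropy: analysis of minimum information complexity density estimation. *Annals of Statistics*.

Zhang, Y., Han, Y., Shan, H., Blanchet, J., Zhou, Z. (2026). Optimal online and offline algorithms for contextual MNL with applications to assortment and pricing. arXiv:2604.19008.

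## Appendix A. Geometric properties

**Proof of Lemma 1.** Fix $t$ and $\theta$, and write $w_j=e^{x_{t,j}^\top\theta}$. Then
$$\frac1{q_{t,j}q_{t,0}}=\frac{(1+\sum_{i\in S}w_i)^2}{w_j}\le(K+1)^2\max\Big\{\frac1{w_j},\ \max_{i\in S}\frac{w_i^2}{w_j}\Big\}\le(K+1)^2e^D.$$
Conversely, $S=\{i,j\}$ is feasible because $K\ge2$. For this set the left side is at least $w_i^2/w_j=\exp((2x_{t,i}-x_{t,j})^\top\theta)$. Maximizing over $t,i,j,\theta$ gives $1/\kappa_2\ge e^D$. ∎

**Proof of (1).** Since $c_v^2=(1+4v)/(v(1-v))$, we have $\Lambda/c_v\le W\sqrt{v(1-v)}$ exactly when $\ell^2\le1+4v$.

- If $\ell^2\le\sqrt5$, then $v=\rho$, $1+4v=\sqrt5$ and $c_v=1+\sqrt5$. The minimum in (1) is $\rho\Lambda$.
- If $\sqrt5\le\ell^2\le3$, then $1+4v=\ell^2$. Both entries equal $\frac W4\sqrt{(\ell^2-1)(5-\ell^2)}$.
- If $\ell^2\ge3$, then $v=1/2$ and the minimum is $W/2$.

Cauchy–Schwarz gives $c_v\ge1+\sqrt5$, so $G\le\rho\Lambda$. Also $c_v^2\le(1+\sqrt5)+10<16$, so $G=\Lambda/c_v\ge\Lambda/4$ in the first two regimes. ∎

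**Proof of Lemma 2.** The argument is modeled on the variational proof of Jung's theorem on enclosing balls. Let
$$\sigma=\frac{1-v}{v}\in[1,\sqrt5],\qquad \alpha=\frac{\sigma^2-1}4\in[0,1].$$
For a probability vector $\nu$, write $m=\sum_i\nu_ix_i$ and $s=\sum_i\nu_i\|x_i\|^2$. Choose $\nu$ to maximize $\alpha s-\frac12(1+\sigma)^2\|m\|^2$. The derivative toward the point mass at $j$ is nonpositive:
$$\delta_j:=\alpha(\|x_j\|^2-s)-(1+\sigma)^2m^\top(x_j-m)\le0.$$
Expanding the squares and using $\sigma^2=1+4\alpha$ gives
$$\|\sigma x_j-(1+\sigma)m\|^2=\alpha\sum_i\nu_i\|2x_j-x_i\|^2+(1-\alpha)\|x_j\|^2+\delta_j.$$
Since $1+\sigma=1/v$, it follows that
$$W\|(1-v)x_j-m\|\le v\sqrt{\alpha\Lambda^2+(1-\alpha)W^2}.$$
In the first regime $\alpha=1$ and the right side is $\rho\Lambda$. In the third, $\alpha=0$ and it is $W/2$. In the second, $\Lambda^2=(1+4v)W^2$ and it equals $vW\sqrt{1+v(\sigma^2-1)}=W\sqrt{v(1-v)}$. In each case it is $G$. ∎

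## Appendix B. Lower bound technical proofs

### B.1. Proof of Theorem 1

**The catalog.** Set
$$a=G-\log(K+1),\qquad g=a-\log K,\qquad L=\lceil g\rceil,\qquad n=\lfloor(d-1)/L\rfloor.$$
The hypotheses give $5\le g\le L\le G$ and $n\ge d/(2G)\ge100G^2$.

For a word $u\in[L]^n$, let $\phi(u)\in\mathbb R^{nL}$ be the concatenation of the standard basis vectors indexed by its letters, divided by $\sqrt n$. This is a unit vector. The inner product $\langle u,u'\rangle:=\phi(u)^\top\phi(u')\ge0$ is the fraction of positions where the two words agree.

Define, padding with zeros to dimension $d$,
$$x_u=\frac aW\Big(\frac{\phi(u)}{\sqrt{1-v}},\ \frac1{\sqrt v}\Big),\qquad \theta_\zeta=W\Big(\frac ga\sqrt{1-v}\,\phi(\zeta),\ -\sqrt v\Big).$$
The catalog has $K$ products with feature $x_u$ for each word $u$. The parameter is $\theta_\zeta$ for a uniformly random word $\zeta$.

We have $\|\theta_\zeta\|\le W$. By (1), $\|x_u\|=a/(W\sqrt{v(1-v)})\le1$. Since $\|2\phi(u)-\phi(u')\|^2\le5$, (1) also gives
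$$W\|2x_u-x_{u'}\|\le ac_v\le\Lambda-2\log(K+1).$$
Hence $\kappa_2\ge\kappa$ by Lemma 1.

A product with word $u$ has attraction
$$e^{x_u^\top\theta_\zeta}=K^{-1}e^{g\langle u,\zeta\rangle-g}.$$
The optimal revenue is therefore $1/2$.

Let $E$ be the event that some product offered during the $T$ periods has $\langle u,\zeta\rangle>3/L$. Outside $E$, every offered assortment has expected revenue at most $e^{3-g}<1/4$. It suffices to show that $\mathbb P(E)\le1/2$.

**A truncated model.** Let $\mathbb P'$ be the law of $\zeta$ and the history $\mathcal H$ when $\langle u,\zeta\rangle$ is replaced by $\min\{\langle u,\zeta\rangle,3/L\}$ in all attractions. Every pair $(\zeta,\mathcal H)$ outside $E$ has the same probability under both laws. Thus $\mathbb P'(E)=\mathbb P(E)$.

In the truncated model, all attractions are at most $e^{3-g}/K$, and changing one letter of $\zeta$ changes each utility by at most $g/n$.

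The KL divergence between two MNL distributions is the second-order Taylor remainder of $y\mapsto\log(1+\sum_je^{y_j})$ between their utility vectors. The Hessian of this function is at most $\mathrm{diag}(e^{y_j})$. Changing one letter therefore gives a divergence of at most $\frac12e^{3-g}g^2/n^2$ per period.

The letters of $\zeta$ are independent. The chain rule and convexity of the KL divergence give, under $\mathbb P'$,
$$I(\zeta;\mathcal H)\le\sum_{i=1}^nI(\zeta_i;\mathcal H\mid\zeta_{-i})\le\frac{Te^{3-g}g^2}{2n}.$$
Since $K(K+1)\le\frac32K^2$, we have $T\le T_0\le n^2e^g/(100Lg^2)$. Hence $I(\zeta;\mathcal H)\le0.11\,n/L$.

**The probability of finding a good product.** Let $\mathbb Q$ be the product of the marginals of $\zeta$ and $\mathcal H$ under $\mathbb P'$. For fixed $u$, the variable $n\langle u,\zeta\rangle$ is binomial with mean $n/L$. Chernoff's bound and a union bound over the offered products give $\mathbb Q(E)\le KTe^{-n/L}$.

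Because $n\ge100G^2$,
$$\log(KT)\le G+2\log n\le\frac n{2G}\le\frac n{2L}.$$
So $\mathbb Q(E)\le e^{-n/(2L)}$. Applying the data processing inequality to the indicator of $E$, as in Fano's inequality, yields
$$\mathbb P'(E)\,\frac n{2L}\le I(\zeta;\mathcal H)+\log2\le\frac n{4L}.$$
Thus $\mathbb P(E)\le1/2$. The regret averaged over $\zeta$ is at least $T/8$, so the same holds for some $\zeta$. ∎

### B.2. Proof of Theorem 3

**The instance.** Let $d=2+\lceil4g^3\rceil$. Choose unit vectors $u_1,\dots,u_T$, orthogonal to the basis vectors $e_1,e_2$, with $u_s^\top u_t\le1/g$ for $s\ne t$. Such vectors exist: for normalized random sign vectors, each pair fails with probability at most $e^{-2g}$ by Hoeffding's inequality, and there are fewer than $e^{2g}$ pairs.

Put $\theta^*=g(\sqrt3e_1+\sqrt6e_2)$, which has norm $W$, and
$$a_0=-\frac{e_1}{\sqrt3},\qquad a_t=a_0+(1+\epsilon)\frac{\sqrt2}3u_t,\qquad b_t=a_0+\frac{\sqrt2}3\Big(\frac12u_t+\frac{\sqrt3}2e_2\Big).$$
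For $t\le T/2$, all products have feature $a_0$. For $t>T/2$, there are $K$ products with feature $a_t$ and $K$ with feature $b_t$. All features have norm at most $1$, and
$$a_0^\top\theta^*=a_t^\top\theta^*=-g,\qquad b_t^\top\theta^*=0.$$
At $\epsilon=0$ we would have $\|2a_t-b_t\|=\|2b_t-a_t\|=1$. The triangle inequality gives $D\le3(1+\epsilon)g$, and Lemma 1 gives the stated bound on $1/\kappa_2$.

The *reference history* is the one in which the seller offers $K$ copies of $a_0$ in the first half, offers the $K$ copies of $a_t$ in each later period, and never makes a sale. Along it, let $z_s$ be the feature offered in period $s$. Let $p_s(\theta)$ be the probability of a sale in that period, and let $\Pi_t(\theta)=\sum_{s<t}p_s(\theta)$. Note that $\Pi_{T+1}(\theta^*)\le TKe^{-g}\le1/5$.

**The confidence sets.** We claim that along the reference history, for some $B$ polynomial in $g$, both (2) and (5) contain $\{\theta\in\Theta:\Pi_t(\theta)\le1/5\}$ and are contained in $\{\theta\in\Theta:\Pi_t(\theta)\le B\}$.

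First observe that $\Pi_t(\theta)\le1/5$ implies $\sum_{s<t}p_s/(1-p_s)\le1/4$. For (2), the claim with $B=\gamma+1/4$ then follows from
$$\Pi_t\le\mathcal L_t\le\sum_{s<t}\frac{p_s}{1-p_s},\qquad 0\le\min_\Theta\mathcal L_t\le\mathcal L_t(\theta^*)\le\frac14.$$

For (5), the vector and the matrix in the definition are
$$y=\sum_{s<t}p_sz_s+\lambda_t\theta,\qquad M=\sum_{s<t}p_s(1-p_s)z_sz_s^\top+\lambda_tI.$$
Cauchy–Schwarz gives $\|y\|_{M^{-1}}\le\big(\sum_{s<t}p_s/(1-p_s)\big)^{1/2}+\sqrt{\lambda_t}W$. This is at most $\gamma_t$ when $\Pi_t(\theta)\le1/5$.

Conversely, $\xi=-\sqrt3e_1$ satisfies $\xi^\top z_s=1$ for all $s$. If $\theta\in C'_t$, then
$$\Pi_t(\theta)-\sqrt3\lambda_tW\le\xi^\top y\le\gamma_t\|\xi\|_M\le\gamma_t\sqrt{\Pi_t(\theta)+3\lambda_t}.$$
Since $W,\lambda_t,\gamma_t$ are bounded by polynomials in $g$, so is $\Pi_t(\theta)$. This proves the claim.

**The policy follows the reference history.** In the first half it has no other choice. Let $t>T/2$, and suppose that the history so far is the reference history.

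Put $\theta_t=g(\sqrt3e_1+\sqrt6u_t)\in\Theta$. For $s<t$ we have $z_s^\top\theta_t\le-g+2$, so $\Pi_t(\theta_t)\le TKe^{2-g}\le1/5$. Hence $\theta_t$ lies in the confidence set, and the optimistic utility of $a_t$ is at least
$$a_t^\top\theta_t=-g+(1+\epsilon)\frac{2g}{\sqrt3}.$$

Now take any $\theta$ in the confidence set. The first $T/2$ periods give $p_1(\theta)\le2B/T$. For large $g$ this implies $Ke^{a_0^\top\theta}\le4B/T$, and so $e_1^\top\theta\ge\sqrt3g-O(\log g)$. Therefore
$$b_t^\top\theta\le-\frac{e_1^\top\theta}{\sqrt3}+\frac{\sqrt2}3\sqrt{9g^2-(e_1^\top\theta)^2}\le-g+\frac{2g}{\sqrt3}+O(\log g).$$
For large $g$, the policy thus offers the copies of $a_t$.

By induction, the reference history occurs with probability at least $1-\Pi_{T+1}(\theta^*)\ge4/5$. On it, each period of the second half loses at least $2/3-Ke^{-g}\ge1/2$. Hence $R(T)\ge T/5$. ∎

## Appendix C. Upper bound technical proofs

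### C.1. Proof of Theorem 2

We need three auxiliary lemmas, proved in C.2 and C.3. Define
$$h_t(\theta)=\mathbb E_{S}\,H^2\big(q_t(S,\theta),q_t(S,\theta^*)\big),$$
where $S$ has the conditional law of $S_t$ given the past and the current features. Let $\beta=3\gamma\le Cd\iota$.

**Lemma 4.** *With probability at least $1-1/T$, for all $t\le T$, we have $\theta^*\in C_t$ and $\sum_{s<t}h_s(\theta)\le\beta$ for every $\theta\in C_t$.*

**Lemma 5.** *Let $q,q'$ be the MNL distributions on $S\cup\{0\}$ with attractions $(w_j)$ and $(w'_j)$. For every nonempty $J\subseteq S$,*
$$H^2(q,q')\ge\frac{\max\{q_0,q_0'\}}{13}\sum_{j\in J}\min\Big\{\frac1{|J|},\max\{w_j,w'_j\}\Big\}\min\Big\{1,\log^2\frac{w_j'}{w_j}\Big\}.$$

**Lemma 6.** *Let $B\ge1$. Suppose that every entry of a weighted sequence satisfies $\|z_k\|\le1$ and $\sum_{l:\,t_l<t_k}\mu_l(z_l^\top(\theta_k-\theta^*))^2\le B$. Then*
$$\sum_k\mu_k\min\{1,(z_k^\top(\theta_k-\theta^*))^2\}\le4Bd\log(1+4W^2T).$$

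**Proof of Theorem 2.** Work on the event of Lemma 4. Let $r_t$ be the regret of period $t$, averaged over the draw of $S_t$, and let $\bar R=\sum_tr_t$. Within a period we drop the index $t$ and write $w_j=e^{x_j^\top\theta^*}$.

Lemma 1 and the identity $3(x_i-x_j)=(2x_i-x_j)-(2x_j-x_i)$ give
$$W\|x_j\|\le\Lambda,\qquad W\|2x_i-x_j\|\le\Lambda,\qquad W\|x_i-x_j\|\le2\Lambda/3.\tag{6}$$
In this proof, set $g=G+4$ and $X=\min\{W,\Lambda/2\}$. By (1), $1\le X\le2G$.

**Step 1: optimistic periods.** Let $S$ be the offered set, $q_0=q_{t,0}(S,\theta^*)$, and $\omega=\min_{j\in S}e^{U_j}$. Every product outside $S$ has attraction at most $\omega$. Consequently
$$1/q_0^*\le V':=1+\sum_{j\in S}\max\{w_j,\omega\},\qquad V'\ge1+K\omega.$$
For $j\in S$, put $\Delta_j=U_j-x_j^\top\theta^*\in[0,1]$ and $\mu_j=q_0\min\{w_j,1/K\}$. Since $\omega\le w_je^{\Delta_j}$,
$$r_t\le q_0\frac{\sum_{j\in S}(\omega-w_j)_+}{V'}\le q_0\min\Big\{\omega,\frac1K\Big\}\sum_{j\in S}\Big(1-\frac{w_j}\omega\Big)_+\le e\sum_{j\in S}\mu_j\Delta_j.$$
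Moreover,
$$\sum_{j\in S}\mu_j\le\min\{q_0,1-q_0\}\le\min\{q_0^*,1-q_0^*\}+r_t\le2\kappa^*_{2,t}+r_t.$$

Form a weighted sequence with one entry for each product offered in an optimistic period. The entry has weight $\mu_j$, vector $x_j$, and a parameter in $C_t$ attaining $U_j$.

If $i$ was resolved in period $s<t$, then $|x_{s,i}^\top(\theta-\theta^*)|\le1$ for all $\theta\in C_t\subseteq C_s$. Lemma 5 with $J=S_s$, together with Lemma 4, therefore verifies the hypothesis of Lemma 6 with $B=13\beta$. Thus $\sum_{t,j}\mu_j\Delta_j^2\le Cd^2\iota^2$, and Cauchy–Schwarz gives
$$\sum_{t\text{ optimistic}}r_t\le Cd\iota\sqrt{\textstyle\sum_t\kappa^*_{2,t}+\bar R}.\tag{7}$$

**Step 2: a decomposition for exploration periods.** Let $j^*$ be a product of largest attraction outside $P$. Put
$$\tau=\min\{1,w_{j^*}\},\qquad V=1+\sum_{j\in P}w_j,\qquad \bar q_i=\frac1{V+w_i}.$$
We have $V^*:=1/q_0^*\le V+Kw_{j^*}$. Offering $P\cup\{i\}$ therefore loses
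$$\bar q_i\,\frac{V^*-V-w_i}{V^*}\le\bar q_i\min\{1,Kw_{j^*}\}\le K\tau\bar q_i.$$
Call $i\in\mathcal A$ *weak* if $w_i<e^{-g}\tau$, and define
$$\Omega_t=\sum_{i\in\mathcal A}\nu_i\bar q_i\min\{1,w_i\},\qquad D_t=\tau\sum_{i\text{ weak}}\nu_i\bar q_i.$$
Then
$$r_t\le K(e^g\Omega_t+D_t).\tag{8}$$
For $\theta\in\Theta$, write $w_i'=e^{x_i^\top\theta}$ and $\bar q'_i=q_{t,0}(P\cup\{i\},\theta)$. Lemma 5 with $J=\{i\}$ gives
$$13h_t(\theta)\ge\sum_{i\in\mathcal A}\nu_i\max\{\bar q_i,\bar q_i'\}\,\min\{1,\max\{w_i,w_i'\}\}\,\min\{1,(x_i^\top(\theta-\theta^*))^2\}.\tag{9}$$

For each exploration period and each $i\in\mathcal A$, form an entry with weight $\nu_i\bar q_i\min\{1,w_i\}$ and vector $x_i$. Since $i$ is unresolved, we can give it a parameter $\theta\in C_t$ with $|x_i^\top(\theta-\theta^*)|\ge1/2$.

By (6), all utility differences are at most $2\Lambda$. So (9) and Lemma 4 verify the hypothesis of Lemma 6 with $B=52\Lambda^2\beta$. Hence
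$$\sum_t\Omega_t\le C\Lambda^2d^2\iota^2.\tag{10}$$
It remains to bound $\sum_tD_t$.

**Step 3: periods in which $j^*$ is resolved.** Group these periods by $b=\lfloor-\log\tau\rfloor$, which lies in $[0,\Lambda]$ by (6). Fix one group. In each of its periods,
$$x_{j^*}^\top\theta\ge\log\tau-1>-b-2\qquad\text{for all }\theta\in C_t.\tag{11}$$
Let $\xi=0$ if $X=W$, and $\xi=1/2$ otherwise. Set $A=(1-\xi)(b+2)+G+1$. For each weak $i$, form an entry with
$$\mu=\tau\nu_i\bar q_i,\qquad z=x_i-\xi x_{j^*},$$
and with a parameter $\theta\in C_t$ such that $x_i^\top\theta\ge x_{j^*}^\top\theta$. Such a parameter exists because $i\in\mathcal A$.

We check the three conditions of Lemma 3. The first, $W\|z\|\le X$, follows from Assumption 1 or (6). For the third, (11) and $X\le2G$ give
$$z^\top\theta\ge-(1-\xi)(b+2)\ge X-2A+2.$$

For the second, consider an entry of period $t$ and any $\theta'\in C_t$ with $z^\top\theta'>-A$. By (11),
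$$x_i^\top\theta'>-A-\xi(b+2)=-b-g+1.$$
Since $i$ is weak, $x_i^\top\theta^*<-b-g$. The $i$-th term of (9), evaluated at $\theta'$, is therefore at least $\nu_i\bar q_ie^{-b-g}\ge e^{-g}\mu$. The confidence sets are nested, so Lemma 4 gives the second condition with $B=13e^g\beta$.

Applying Lemma 3 to each of the at most $\Lambda+1$ groups, we obtain
$$\sum_{t:\ j^*\text{ resolved}}D_t\le C\Lambda^3e^g\beta.\tag{12}$$

**Step 4: periods in which $j^*$ is unresolved.** Now $j^*\in\mathcal A$, as witnessed by $\theta^*$. By (4), the variable $\log(w_i/\tau)+g$ has mean at least $4$ under $i\sim\nu$. It is negative on weak products and at most $\Lambda+g\le4\Lambda$ everywhere. The products that are not weak therefore have $\nu$-mass at least $1/\Lambda$.

Call $i\in\mathcal A$ *strong* if $w_i>e^gV$. There are two cases.

*Case (a): the strong products have mass at most $1/(2\Lambda)$.* Every product that is neither weak nor strong satisfies
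$$\bar q_i\min\{1,w_i\}\ge\frac{e^{-g}\tau}{2V}.$$
Indeed, if $w_i\le1$, then $\bar q_i\ge1/(2V)$ and $w_i\ge e^{-g}\tau$. If $w_i>1$, then $\bar q_i\ge1/(2e^gV)$. These products have mass at least $1/(2\Lambda)$, so
$$D_t\le\tau/V\le4\Lambda e^g\Omega_t.\tag{13}$$

*Case (b): the strong products have mass above $1/(2\Lambda)$.* Any $j\in P$ is resolved and precedes every $i\in\mathcal A$. This would give $w_i\le e^{U_j}\le ew_j\le eV$, so no product would be strong. Hence $P=\emptyset$, $V=1$ and $\tau=1$.

For each pair of a weak $i$ and a strong $j$, form an entry with
$$\mu=\nu_i\nu_j,\qquad z=(x_i-x_j)/2,$$
and with a parameter $\theta\in C_t$ such that $z^\top\theta\ge0$. Such a parameter exists because $i\in\mathcal A$. The entries of period $t$ have total weight at least $D_t/(2\Lambda)$.

Take $A=g-1$. The first condition of Lemma 3 holds by Assumption 1 and (6). The third holds because $X-2A+2\le0$.

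For the second, suppose that $z^\top\theta'>-A$. Then at least one of the following holds.

- $x_i^\top\theta'>-g+1$. Since $w_i<e^{-g}$, the $i$-th term of (9) at $\theta'$ is at least $\nu_ie^{-g}/2$.
- $x_j^\top\theta'<g-1$. Then $\bar q'_j\ge e^{-g}/2$. Since $w_j>e^g$, the $j$-th term of (9) at $\theta'$ is at least $\nu_je^{-g}/2$.

The entries of period $t$ with $z^\top\theta'>-A$ thus have total weight at most $26e^gh_t(\theta')$. By Lemma 4, the second condition holds with $B=26e^g\beta$. Lemma 3 gives
$$\sum_{t\text{ in case (b)}}D_t\le C\Lambda^3e^g\beta.\tag{14}$$

**Step 5: conclusion.** Combining (7), (8), (10) and (12)–(14),
$$\bar R\le Cd\iota\sqrt{\textstyle\sum_t\kappa^*_{2,t}}+Cd\iota\sqrt{\bar R}+CK\Lambda^3e^Gd^2\iota^2.$$
The middle term is at most $\bar R/2+Cd^2\iota^2$, so it can be absorbed. The failure event of Lemma 4 adds at most $1$ to the expected regret. Taking expectations and applying Jensen's inequality completes the proof. ∎

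### C.2. Proofs of the main lemmas

**Proof of Lemma 3.** We track the squared norm of a running average, as in perceptron arguments. Multiply each $z_k$ by $W$ and divide each $\theta_k$ by $W$, so that $\|z_k\|\le X$ and $\|\theta_k\|\le1$.

If $A>X$, every indicator in the second condition equals $1$. Applying that condition to an entry of the last period bounds the total weight by $B+1$. We may therefore assume $A\le X$.

Let $\eta=1/(8BX)$ and $\bar\mu_t=\sum_{k:\,t_k=t}\mu_k$. Define
$$m_1=0,\qquad m_{t+1}=m_t+\eta\sum_{k:\,t_k=t}\mu_k(z_k-m_t),\qquad \varepsilon_t=\prod_{s<t}(1-\eta\bar\mu_s).$$
Then $m_t=\sum_{l:\,t_l<t}c_lz_l$, with $0\le c_l\le\eta\mu_l$ and $\sum_lc_l=1-\varepsilon_t$. In particular $\|m_t\|\le X$.

Since $\varepsilon_t\le\exp(-\eta\sum_{s<t}\bar\mu_s)$, the initial periods with $\varepsilon_t>1/(4X)$ have total weight at most $\eta^{-1}\log(4X)+1\le13BX^2$.

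Let $k$ be an entry of a later period $t$. The second condition gives
$$m_t^\top\theta_k\le-A(1-\varepsilon_t)+(X+A)\eta B\le-A+\tfrac12.$$
With the third condition, this yields $\|z_k-2m_t\|\ge(z_k-2m_t)^\top\theta_k\ge X+1$. Since
$$\|z_k-2m_t\|^2=\|z_k\|^2-4m_t^\top(z_k-m_t),$$
we obtain $m_t^\top(z_k-m_t)\le-X/2$. Hence
$$\|m_{t+1}\|^2\le\|m_t\|^2-\eta\bar\mu_tX+4\eta^2\bar\mu_t^2X^2\le\|m_t\|^2-\tfrac12\eta\bar\mu_tX.$$
Telescoping bounds the weight of the later periods by $2X/\eta=16BX^2$. ∎

**Proof of Lemma 5.** Let $c=1/|J|$. Sharing the no-purchase coordinate equally among the products of $J$ gives
$$H^2(q,q')\ge\sum_{j\in J}\Big\|\sqrt{q_0}\big(\sqrt c,\sqrt{w_j}\big)-\sqrt{q_0'}\big(\sqrt c,\sqrt{w_j'}\big)\Big\|^2.$$
Each term is at least the squared distance from the first vector to the line spanned by the second. With $\bar w=\max\{w_j,w_j'\}$ and $\Delta=|\log(w_j'/w_j)|$, that squared distance is
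$$q_0\frac{c(\sqrt{w_j}-\sqrt{w_j'})^2}{c+w_j'}\ge q_0\frac{c\bar w}{c+\bar w}(1-e^{-\Delta/2})^2\ge q_0\frac{(1-e^{-1/2})^2}2\min\{c,\bar w\}\min\{1,\Delta^2\}.$$
The numerical constant exceeds $1/13$. Exchanging $q$ and $q'$ gives the same bound with $q_0'$. ∎

**Proof of Lemma 6.** This is the elliptical potential argument of Abbasi-Yadkori et al. (2011), with weights. Let
$$M_t=\frac{I}{4W^2}+\sum_{l:\,t_l<t}\mu_lz_lz_l^\top,\qquad y_t=\sum_{k:\,t_k=t}\mu_k\|z_k\|^2_{M_t^{-1}}.$$
Every entry of period $t$ satisfies $\|\theta_k-\theta^*\|^2_{M_t}\le B+1\le2B$. By Cauchy–Schwarz, period $t$ contributes at most $2B\min\{1,y_t\}\le4B\log(1+y_t)$.

Since $\det(I+Q)\ge1+\mathrm{tr}\,Q$ for $Q\succeq0$, we have $\det M_{t+1}\ge(1+y_t)\det M_t$. Finally, $\det M_{T+1}/\det M_1\le(1+4W^2T)^d$. Summing over $t$ proves the lemma. ∎

### C.3. Validity of the confidence set

**Proof of Lemma 4.** We follow the standard Hellinger analysis of maximum likelihood (Zhang 2006; Liu et al. 2022). Take a $1/T$-net of $\Theta$ with at most $(3WT)^d$ points. For each net point $\theta'$, the processes
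$$\exp\big(\mathcal L_t(\theta^*)-\mathcal L_t(\theta')\big),\qquad \exp\Big(\tfrac12\big[\mathcal L_t(\theta^*)-\mathcal L_t(\theta')+\textstyle\sum_{s<t}h_s(\theta')\big]\Big)$$
are nonnegative supermartingales started at $1$. For the second process, this holds because the square root of the likelihood ratio in period $s$ has conditional mean $1-h_s(\theta')/2\le e^{-h_s(\theta')/2}$.

By Ville's inequality and a union bound, all these processes stay below $e^{\gamma-2}$ with probability at least $1-1/T$. Assume that they do.

Let $\theta\in\Theta$, and let $\theta'$ be a nearest net point. Every log choice probability is $2$-Lipschitz in the parameter. Hence
$$|\mathcal L_t(\theta)-\mathcal L_t(\theta')|\le2,\qquad h_s(\theta)\le h_s(\theta')+2/T,$$
where the second bound uses $H^2(p,q)=2-2\sum_i\sqrt{p_iq_i}$.

The first process gives $\mathcal L_t(\theta^*)\le\mathcal L_t(\theta)+\gamma$ for all $\theta$ and $t$. Thus $\theta^*\in C_t$.

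If $\theta\in C_t$, then $\mathcal L_t(\theta')-\mathcal L_t(\theta^*)\le\gamma+2$. The second process then gives
$$\sum_{s<t}h_s(\theta)\le2(\gamma-2)+(\gamma+2)+2=3\gamma=\beta.\qquad∎$$
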